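# Predicting every sequence almost as well as a random one, for all algebraic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that, for biased coins under the log loss, the min-max regret on arbitrary sequences asymptotically exceeds that on random sequences by only $1/2$. The known extensions of this result are asymptotic and concern regular models. We show that a bounded gap needs neither a long sequence nor regularity.

Let the probabilities of a memoryless source, on any alphabet, be polynomials of degree $D$ in $d$ parameters that range over an arbitrary set. For every horizon, we convert any prediction algorithm into one whose regret against each model, on each sequence, exceeds the average regret of the original under that model by at most $d(\ln D+\ln\log_2 4D+9)$. The leading term $d\ln D$ is optimal. The bound covers models with hidden variables, including their singularities and boundaries, and it extends to Markov chains. For analytic models the gap is $O(\ln\ln T)$, and this order is also optimal. The same argument gives a finite-sample form of Wilks' theorem for all algebraic models, and a $1/T$ rate for maximum likelihood with no factor of $\ln T$.

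## 1 Introduction

This paper asks how much a forecaster gains from knowing that the data are drawn at random from one of its models. We begin with the two standard ways of measuring its performance.

Symbols $x_1,\dots,x_T$ from a finite or countable alphabet $\mathcal X$ arrive one at a time. A *model* $P$ assigns to every past $\mathbf x^{t-1}$ a distribution $p_t(\cdot\mid\mathbf x^{t-1})$ for the next symbol. Its total log loss on $\mathbf x\in\mathcal X^T$ is $-\ln P(\mathbf x)$, where $P(\mathbf x)=\prod_t p_t(x_t\mid\mathbf x^{t-1})$. The model is *memoryless* if all these distributions equal a single distribution $p$. A prediction algorithm $Q$ is an object of the same kind as a model. Its *average regret* and its *worst-case regret* against $P$ are

$$R_{\rm av}(Q,P)=E_{\mathbf x\sim P}\ln\frac{P(\mathbf x)}{Q(\mathbf x)},\qquad R_{\rm wc}(Q,P)=\sup_{\mathbf x:\,P(\mathbf x)>0}\ln\frac{P(\mathbf x)}{Q(\mathbf x)} .$$

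For a class $\mathcal P$, we obtain $R_{\rm av}(\mathcal P,T)$ and $R_{\rm wc}(\mathcal P,T)$ by taking $\inf_Q\sup_{P\in\mathcal P}$. The first never exceeds the second. Shtarkov [17] showed that

$$R_{\rm wc}(\mathcal P,T)=\ln S(\mathcal P),\qquad S(\mathcal P)=\sum_{\mathbf x}\sup_{P\in\mathcal P}P(\mathbf x).$$

Freund [10] compared the worst-case regret for biased coins with the average regret found by Xie and Barron [23]. He observed that the difference tends to $1/2$, so that the assumption of randomness saves less than one bit over the entire sequence. He closed by pointing to richer models and larger alphabets. Later work has followed two main approaches.

- **Asymptotic expansions.** For regular families with $d$ parameters, the Laplace method gives both regrets up to $o(1)$, and the gap tends to $d/2$ [7, 16, 19, 24]. The error terms depend on the family. The conditions fail where parameters cease to be identifiable, as they typically do in models with hidden variables.
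- **Entropy bounds.** Covering numbers give bounds that hold for every $T$ and need no parametrization [5, 12, 13]. They lose constant or logarithmic factors, so they cannot detect a bounded difference between two growing quantities.

We show that the gap is controlled by the algebraic complexity of the class. Call a class of memoryless models *$(d,D)$-algebraic* if it has the form

$$p_\theta(x)=\frac{a_x(\theta)}{b(\theta)},\qquad \theta\in\Theta\subseteq\mathbb R^d,$$

where $d,D\ge1$, the $a_x$ and $b$ are polynomials of degree at most $D$, and $b$ does not vanish on $\Theta$. The set $\Theta$ is arbitrary. Probabilities may vanish, different parameters may give the same model, and the Fisher information may be singular or infinite. Put

$$\gamma(d,D)=d\,\bigl(\ln D+\ln\log_2(4D)+9\bigr).$$

Our main result is that for every such class, every $T$ and every algorithm $Q$, there is an algorithm $Q^*$ with

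$$R_{\rm wc}(Q^*,P)\le R_{\rm av}(Q,P)+\gamma(d,D)\qquad\text{for all }P\in\mathcal P. \tag{1}$$

In particular,

$$0\le R_{\rm wc}(\mathcal P,T)-R_{\rm av}(\mathcal P,T)\le\gamma(d,D). \tag{2}$$

The bound does not involve the horizon, the alphabet, or the coefficients of the polynomials. Since (1) holds model by model, an algorithm that does especially well on some of the models keeps this advantage after the conversion.

For example, a Bayesian network with $n$ discrete nodes and $d$ free table entries is $(d,n)$-algebraic, whichever nodes are hidden. Its alphabet may be exponential in $n$, yet the gap is $O(d\ln 2n)$ at every horizon.

Section 2 describes the conversion and treats finite alphabets. Section 3 introduces the quantities that govern the general bound, which we prove in Section 4. Section 5 applies it to algebraic, Markov and analytic models. In Section 6 we compare it with earlier bounds, prove that it is tight, and find the limit of the gap. Section 7 treats maximum likelihood, and Section 8 lists open problems. Some calculations are left to the appendices.

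## 2 The algorithm

The *affinity* of $P$ and $Q$ is $A(P,Q)=\sum_{\mathbf x}\sqrt{P(\mathbf x)Q(\mathbf x)}$. By Jensen's inequality,

$$A(P,Q)^2\ge e^{-R_{\rm av}(Q,P)}. \tag{3}$$

Given $Q$, we use Shtarkov's distribution with each model weighted by its squared affinity to $Q$:

$$Q^*(\mathbf x)\ \propto\ \sup_{P\in\mathcal P}A(P,Q)^2P(\mathbf x).$$

The cost of this conversion is at most

$$\Gamma(\mathcal P,T)=\sup_Q\ \ln\sum_{\mathbf x}\sup_{P\in\mathcal P}A(P,Q)^2P(\mathbf x). \tag{4}$$

Indeed, (3) gives

$$R_{\rm wc}(Q^*,P)\le-2\ln A(P,Q)+\Gamma(\mathcal P,T)\le R_{\rm av}(Q,P)+\Gamma(\mathcal P,T).$$

(If all the affinities vanish, any $Q^*$ satisfies this.) Our task is therefore to bound $\Gamma$.

The quantity $\Gamma$ increases with the class, and $e^\Gamma$ is subadditive over unions of classes. By monotone convergence, $\Gamma$ and $S$ are the suprema of their values on finite subclasses.

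Our proofs for finite subclasses hold verbatim for densities, with integrals in place of sums. If the densities $p_\theta(x)$ are continuous in $\theta$, Scheffé's lemma lets us take the suprema over a countable dense set of parameters. The bounds for algebraic and analytic classes thus apply to continuous observations as well.

For a finite alphabet, a simpler conversion suffices: draw an imaginary past from $Q$, and continue it by Laplace's rule of succession.

**Theorem 1** *Let $|\mathcal X|=k\ge2$, and let $L$ be the Bayes mixture of all memoryless models under the uniform prior. Given $Q$, put $Q^*(\mathbf x)=\sum_{\mathbf y\in\mathcal X^T}Q(\mathbf y)L(\mathbf x\mid\mathbf y)$. Then, for every $T$ and every memoryless $P$,*

$$R_{\rm wc}(Q^*,P)\le R_{\rm av}(Q,P)+(k-1)\ln2 .$$

**Proof:** Let $c(\mathbf y)$ be the number of strings with the same symbol counts as $\mathbf y$, and let $t_n=\binom{n+k-1}{k-1}$. A string $\mathbf y$ of length $n$ has $L(\mathbf y)=1/(t_nc(\mathbf y))$. Write $\mathbf{yx}$ for the concatenation. The Cauchy–Schwarz inequality gives

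$$A(P,Q)^2P(\mathbf x)=\Bigl(\sum_{\mathbf y}\sqrt{P(\mathbf{yx})Q(\mathbf y)}\Bigr)^2\le\sum_{\mathbf y}\frac{P(\mathbf{yx})c(\mathbf{yx})}{c(\mathbf y)}\ \cdot\ \sum_{\mathbf y}\frac{Q(\mathbf y)c(\mathbf y)}{c(\mathbf{yx})}.$$

Grouping the strings $\mathbf y$ by their counts turns the first factor into a sum of probabilities of distinct count vectors of length $2T$. It is therefore at most 1. The second factor equals $(t_{2T}/t_T)Q^*(\mathbf x)$, and $t_{2T}/t_T<2^{k-1}$. Now apply (3). ■

The ratio $t_T/t_{2T}$ is the fidelity of optimal quantum cloning [21], which suggested this proof. For coins, Theorem 1 shows that Freund's bound of one bit holds for every horizon, every subclass and every algorithm. It is of little use for structured models on large alphabets, to which we now turn.

## 3 The algebraic size of a set of models

Let $h(p,q)^2=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ be the squared Hellinger distance. For two models define

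$$\rho(P,P')^2=\sup_{\mathbf x}\sum_{t=1}^T h\bigl(p_t(\cdot\mid\mathbf x^{t-1}),\,p'_t(\cdot\mid\mathbf x^{t-1})\bigr)^2 .$$

For memoryless models, $\rho^2=Th(p,p')^2$ and $A(P,P')=(1-h(p,p')^2/2)^T\le e^{-\rho^2/2}$.

Each conditional probability $p_t(x\mid\mathbf x^{t-1})$ can be viewed as a real function of $P\in\mathcal P$. Let $V_n$ be the space of polynomials of degree at most $n$ in these functions, and let $H_n=\dim V_n$. This is the Hilbert function of the class. It is nondecreasing. Products of bases of $V_n$ and $V_{n'}$ span $V_{n+n'}$, so

$$H_{n+n'}\le H_nH_{n'}. \tag{5}$$

Dimension enters through the classical maximum-determinant argument of Auerbach, known in on-line learning as the construction of a barycentric spanner [2].

**Lemma 1** *Let $B\subseteq\mathcal P$ be finite and nonempty. For each $n$ there is a set $B_n\subseteq B$ with $|B_n|\le H_n$ such that*

$$\max_{P\in B}|v(P)|\le\sum_{P\in B_n}|v(P)|\qquad\text{for all }v\in V_n .$$

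**Proof:** Let $v_1,\dots,v_s$ be a basis for the restriction of $V_n$ to $B$. Choose $P_1,\dots,P_s\in B$ to maximize $|\det(v_i(P_j))|$. The maximum is positive. By Cramer's rule, each $P\in B$ has coefficients $|c_j|\le1$ with $v(P)=\sum_jc_jv(P_j)$ for all $v\in V_n$. ■

The likelihood $P\mapsto P(\mathbf x)$ lies in $V_T$, so Lemma 1 gives

$$S(\mathcal P)\le H_T. \tag{6}$$

This bound grows with $T$. We show next that, among models that are hard to tell apart, the likelihood is very nearly a polynomial whose degree does not depend on $T$.

## 4 Truncating the likelihood

We require two properties of the class.

1. For some integer $\kappa\ge1$, all $P,P'\in\mathcal P$ satisfy $A(P,P')\le e^{-\rho(P,P')^2/2\kappa}$.
2. For some integer $m$ and some number $H\ge H_m$, we have $m\ge50\kappa\log_2(4H)$.

Property 1 holds with $\kappa=1$ for memoryless models, and more generally whenever $p_t$ does not depend on the past. Property 2 concerns only one value of the Hilbert function. It holds for large $m$ whenever $H_m$ grows subexponentially.

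**Theorem 2** *If $\mathcal P$ has properties 1 and 2, then*

$$\Gamma(\mathcal P,T)\le\ln(2H).$$

*Moreover, let $N$ be the largest number of models in $\mathcal P$ whose pairwise distances $\rho$ exceed $r=\sqrt{4\kappa\ln(4H)}$. Then*

$$\ln N-\tfrac1{11}\ \le\ R_{\rm av}(\mathcal P,T)\ \le\ R_{\rm wc}(\mathcal P,T)\ \le\ \ln N+\ln\tfrac{5H}4 . \tag{7}$$

The Laplace method expands the log-likelihood in the parameters. We expand the likelihood itself along the straight line joining the conditional distributions of two models, and estimate the coefficients at complex points of that line. The line need not stay in the class, which is why the shape of the class plays no role. Low-degree truncations of likelihood ratios are also used, for a different purpose, in the study of computational hardness [14].

**Lemma 2** *For distributions $p,q$ and complex $z$ with $|z|=2$,*

$$1\le\sum_x|q(x)+z(p(x)-q(x))|\le1+12\,h(p,q)^2 .$$

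**Proof:** Without the absolute values the sum is 1, which gives the lower bound. Put $a=\sqrt q$ and $\delta=\sqrt p-\sqrt q$. Then

$$q+z(p-q)=(a+z\delta)^2+(z-z^2)\delta^2 .$$

We have $\sum\delta^2=h^2$ and $2\sum a\delta=-h^2$. The sum in the lemma is thus at most $1+(|z|^2-\operatorname{Re}z+|z-z^2|)h^2\le1+12h^2$. ■

**Lemma 3** *Let $B\subseteq\mathcal P$ be finite and nonempty, and suppose that $\rho(P,P_0)\le R$ for some model $P_0$ and all $P\in B$. For each $n$ there is a function $\xi\ge0$ such that*

$$\max_{P\in B}P(\mathbf x)\le\sum_{P\in B_n}P(\mathbf x)+\xi(\mathbf x),\qquad\sum_{\mathbf x}\xi(\mathbf x)\le e^{12R^2}\sum_{j\ge n}H_j2^{-j}.$$

**Proof:** Let $q_t$ be the conditional distributions of $P_0$. For $P\in B$ put $f_t=q_t+z(p_t-q_t)$, and expand

$$\prod_{t=1}^Tf_t(x_t\mid\mathbf x^{t-1})=\sum_{j\ge0}z^jG_j(P,\mathbf x).$$

For each $\mathbf x$, the function $G_j(\cdot,\mathbf x)$ lies in $V_j$. Setting $z=1$ gives $\sum_jG_j(P,\mathbf x)=P(\mathbf x)$.

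Let $|z|=2$. Dividing each $|f_t(\cdot\mid\mathbf x^{t-1})|$ by its total mass gives a model, whose probabilities sum to 1. By Lemma 2, the product of these masses along any sequence is at most $e^{12R^2}$. Hence $\sum_{\mathbf x}\prod_t|f_t|\le e^{12R^2}$. Cauchy's formula on the circle $|z|=2$ now gives

$$\sum_{\mathbf x}|G_j(P,\mathbf x)|\le2^{-j}e^{12R^2}. \tag{8}$$

Fix $\mathbf x$, omit it from the notation, and put $U=\sum_{j\le n}G_j\in V_n$. Then $|U(P)|\le P+\sum_{j>n}|G_j(P)|$. Applying Lemma 1 to $U$ and to each $G_j$ with $j>n$, we get

$$\max_BP\le\sum_{B_n}|U(P)|+\sum_{j>n}\sum_{B_j}|G_j(P)|\le\sum_{B_n}P+\sum_{j>n}\Bigl(\sum_{B_n}|G_j(P)|+\sum_{B_j}|G_j(P)|\Bigr).$$

Let $\xi$ be the last sum over $j$. By (8), its total mass is at most

$$e^{12R^2}\sum_{j>n}(H_n+H_j)2^{-j}=e^{12R^2}\sum_{j\ge n}H_j2^{-j}.\qquad■$$

**Proof of Theorem 2:** Put $W=4H$. Then $e^{-r^2/2\kappa}=W^{-2}$, $e^{12r^2}=W^{48\kappa}$ and $2^{-m}\le W^{-50\kappa}$.

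*Step 1: balls.* Let $l\ge1$ be an integer, and apply Lemma 3 with $R^2=lr^2$ and $n=lm$. By (5), $H_{lm}\le H^l$, and $H_j\le H^{i+1}$ for $im\le j<(i+1)m$. Since $H2^{-m}\le1/2$,

$$\sum_{j\ge lm}H_j2^{-j}\le2H\sum_{i\ge l}(H2^{-m})^i\le W(H2^{-m})^l .$$

Thus Lemma 3 holds with

$$|B_n|\le H^l,\qquad\sum_{\mathbf x}\xi(\mathbf x)\le W(HW^{-2\kappa})^l\le W(4W)^{-l}\le\tfrac14 . \tag{9}$$

In particular,

$$S(B)\le\tfrac54H^l\quad\text{for every }B\subseteq\mathcal P\text{ within distance }\sqrt l\,r\text{ of a model.} \tag{10}$$

*Step 2: separated models are nearly orthogonal.* Let $F\subseteq\mathcal P$ be finite, with pairwise distances greater than $r$. Put

$$\Lambda=\max_{P\in F}\sum_{P'\in F}A(P,P').$$

For nonempty $B\subseteq F$, the Cauchy–Schwarz inequality gives

$$|B|=\sum_{\mathbf x}\sum_{P\in B}P(\mathbf x)\le\sum_{\mathbf x}\sqrt{\max_{P\in B}P(\mathbf x)}\ \sum_{P\in B}\sqrt{P(\mathbf x)}\le\sqrt{S(B)}\sqrt{|B|\Lambda}.$$

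Hence $|B|\le\Lambda S(B)$.

Let $P_0$ attain $\Lambda$. Divide the other members of $F$ into the shells $(l-1)r^2<\rho(P,P_0)^2\le lr^2$, for $l\ge2$. By (10), shell $l$ has at most $\frac54\Lambda H^l$ members. By property 1, each has affinity at most $W^{-2(l-1)}$ with $P_0$. Therefore

$$\Lambda\le1+\tfrac54\Lambda\sum_{l\ge2}H^l(16H^2)^{-(l-1)}\le1+\frac\Lambda{12},$$

so $\Lambda\le12/11$.

The matrix $(A(P,P'))_{P,P'\in F}$ is the Gram matrix of the vectors $\sqrt P$. Its largest eigenvalue is at most its largest row sum, which is $\Lambda$. Since $\sqrt Q$ is a unit vector,

$$\sum_{P\in F}A(P,Q)^2\le\tfrac{12}{11}\qquad\text{for every }Q. \tag{11}$$

*Step 3: the whole class.* Fix $Q$ and a finite subclass. Go through its models in order of decreasing $A(P,Q)$. Keep a model if its distance from every model already kept exceeds $r$, and let $F$ be the set of kept models. Every model is then within distance $r$ of a member of $F$ whose affinity to $Q$ is at least as large. By (10) with $l=1$, and by (11),

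$$\sum_{\mathbf x}\max_PA(P,Q)^2P(\mathbf x)\le\tfrac54H\sum_{P\in F}A(P,Q)^2\le\tfrac{15}{11}H<2H .$$

This bounds $\Gamma$.

For (7), inequalities (3) and (11) give $|F|e^{-R_{\rm av}(\mathcal P,T)}\le12/11$ for every separated set $F$. This proves the lower bound, and by (6) it shows that $N$ is finite. The balls of radius $r$ around a largest separated set cover $\mathcal P$, so (10) gives the upper bound. ■

## 5 Algebraic, Markov and analytic models

To apply Theorem 2 we only need to count polynomials. The details are in Appendix A.

**Theorem 3** *The following bounds hold for every $T\ge1$.*

*(a) If $\mathcal P$ is $(d,D)$-algebraic, then $\Gamma(\mathcal P,T)\le\gamma(d,D)$. Properties 1 and 2 hold with $\kappa=1$ and $\ln(4H)\le\gamma(d,D)$.*

*(b) Let $\mathcal P$ be a memoryless class on a finite alphabet, contained in an irreducible complex variety of dimension $d\ge1$ and degree $\Delta$. Then*

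$$\Gamma(\mathcal P,T)\le\ln\Delta+d\ln\log_2(4\Delta^{1/d})+9d .$$

*(c) Let $\mathcal P$ consist of finite Markov chains with a fixed initial state, whose transition probabilities are polynomials of degree at most $D$ in $d$ parameters. Suppose that each chain, started anywhere, visits any given state at one of the times $0,\dots,\tau-1$ with probability at least $1/2$. Then $\Gamma(\mathcal P,T)\le\gamma(d,4\tau D)$.*

*(d) Let $\mathcal P$ be memoryless, with $p_\theta(x)=\sum_{\alpha\in\mathbb N^d}a_\alpha(x)\theta^\alpha$ on $\Theta\subseteq[-1,1]^d$. Suppose that $\sum_\alpha2^{|\alpha|}\sum_x|a_\alpha(x)|\le M$. Then*

$$\Gamma(\mathcal P,T)\le\gamma\bigl(d,\lceil\log_2(4MT)\rceil\bigr)+1 .$$

Part (a) proves (1) and (2). Here are some classes to which it applies. Arbitrary constraints on the parameters are allowed in each case.

| One observation is drawn from | $d$ | $D$ |
|---|---|---|
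| a mixture of $K$ fixed distributions | $K-1$ | $1$ |
| a mixture of $K$ product distributions on $\{0,1\}^n$ | $Kn+K-1$ | $n+1$ |
| the visible nodes of a discrete Bayesian network with $n$ nodes | number of free table entries | $n$ |
| a hidden Markov model run for $n$ steps | number of free probabilities | $2n$ |
| the visible units of a Boltzmann machine with $\{0,1\}$ units | number of weights and biases | $d$ |

In the last row the parameters are the exponentials of the weights and biases. For all these classes, (7) determines the stochastic complexity $\ln S(\mathcal P)$ from one Hellinger packing number, with an additive error that does not depend on $T$.

A family that is analytic, as a map into $L^1$, near a compact parameter set is a finite union of rescaled pieces of the form (d). Such a family therefore has

$$\Gamma(\mathcal P,T)\le(d+o(1))\ln\ln T .$$

This includes finite Gaussian mixtures whose means and nonsingular covariances range over a compact set.

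## 6 Comparison with other bounds for the log loss

The closest earlier results are the expansions

$$R_{\rm wc}=\frac d2\ln\frac T{2\pi}+\ln{\rm Vol}+o(1),\qquad R_{\rm av}=\frac d2\ln\frac T{2\pi e}+\ln{\rm Vol}+o(1), \tag{12}$$

where ${\rm Vol}$ is the volume of the class in the Fisher metric. Clarke and Barron [7] proved the second for regular families. Rissanen [16] and Takeuchi and Barron [19] proved the first, also under regularity conditions. Xie and Barron [23, 24] proved both for the full simplex. Feder and Polyanskiy [9] discuss the resulting gap for Gaussian location classes. They also study a misspecified regret that lies between the two, and hence is also controlled by (2).

Watanabe's theory [20] allows singularities, but it describes Bayes mixtures asymptotically under a fixed source. Mourtada [15] characterizes both regrets for Gaussian location classes up to constant factors. The general entropy bound of Jia, Polyanskiy and Rakhlin [13] contains the alphabet size and logarithmic factors. The lower bound in (7) is of the type proved by Haussler and Opper [12]. We know of no earlier bound on the gap that is uniform in the horizon, the alphabet and the subclass.

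In view of (12), one might expect the number of parameters alone to bound the gap. This is false. The degree is needed with exactly the coefficient that we found, and analytic classes need not have a bounded conversion cost.

**Theorem 4** *(a) For all $d,D\ge1$ and all large $T$, some $(d,D)$-algebraic class has*

$$R_{\rm wc}(\mathcal P,T)-R_{\rm av}(\mathcal P,T)\ge d\,\bigl(\ln(D+1)-\ln(1+\ln(D+1))-1\bigr).$$

*(b) There is a class as in Theorem 3(d), with $d=2$, for which $\Gamma(\mathcal P,T)\ge(\frac12-o(1))\ln\ln T$ along an infinite sequence of horizons.*

The proof is in Appendix B. Together with (2), part (a) shows that the largest possible gap is $(1+o(1))\,d\ln D$ as $D\to\infty$, uniformly in $d$. The full simplex supplies a gap that tends to $d/2$, so the largest gap has order $d\ln(2D)$ for all $d$ and $D$.

For a fixed class on a finite alphabet, the effect of the degree eventually disappears. Since (7) shows that singular and boundary points contribute little, we recover Freund's constant, once for each dimension.

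**Theorem 5** *Let $\mathcal P$ be a semialgebraic set of memoryless models on a finite alphabet, of dimension $d\ge1$. Then (12) holds, where ${\rm Vol}$ is the $d$-dimensional Hausdorff measure of $\{2\sqrt p:p\in\mathcal P\}$. In particular, the gap tends to $d/2$.*

Here $d$ is the dimension of the set of distributions, which may be smaller than the number of parameters. The proof is in Appendix C.

## 7 Maximum likelihood

Lemma 3 dominates the likelihood on a set by a few members of that same set. If the set is far from the true model, each of these members is easy to reject. This gives a statistical consequence.

**Theorem 6** *Let $\mathcal P$ have properties 1 and 2, let $\mathbf x$ be drawn from $P_0\in\mathcal P$, and let $s>0$. With probability at least $1-e^{-s}$,*

$$\ln\frac{P(\mathbf x)}{P_0(\mathbf x)}+\frac{\rho(P,P_0)^2}{4\kappa}\le3\ln(4H)+2s\qquad\text{for all }P\in\mathcal P .$$

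**Proof:** Keep $W=4H$ and $r$ as in Theorem 2. By Markov's inequality, it suffices to show that

$$\sum_{\mathbf x}\sup_P\sqrt{P(\mathbf x)P_0(\mathbf x)}\ e^{\rho(P,P_0)^2/8\kappa}\le W^{3/2}.$$

We may assume that the class is finite. For $l\ge1$, let $B$ be the shell $(l-1)r^2\le\rho(P,P_0)^2<lr^2$. On $B$ the exponential factor is at most $W^{l/2}$. Lemma 3, inequality (9) and property 1 give

$$\sum_{\mathbf x}\sqrt{P_0\max_BP}\ \le\ \sum_{P\in B_n}A(P,P_0)+\sum_{\mathbf x}\sqrt{P_0\,\xi}\ \le\ H^lW^{-2(l-1)}+\sqrt W(4W)^{-l/2}.$$

The shell therefore contributes at most $4^{-l}W^{2-l/2}+2^{-l}\sqrt W$. The sum over $l$ is at most $W^{3/2}/3+\sqrt W$, which is less than $W^{3/2}$ because $W\ge4$. ■

Consider a $(d,D)$-algebraic class, and let $\hat p$ be any model in it whose likelihood is at least that of the true model $p_0$. With probability at least $1-e^{-s}$,

$$\sup_\theta\sum_{t=1}^T\ln\frac{p_\theta(x_t)}{p_0(x_t)}\le3\gamma(d,D)+2s,\qquad h(\hat p,p_0)^2\le\frac{12\gamma(d,D)+8s}{T}.$$

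The first inequality is a finite-sample counterpart of Wilks' theorem. It gives a valid likelihood-ratio confidence set at every sample size, uniformly over singular and boundary points.

Earlier finite-sample bounds of this kind concern the full multinomial, with a threshold proportional to the alphabet size [1], or assume regularity [18]. Drton [8] found limit laws at fixed singular points. Direct applications of bracketing entropy or of VC dimension bound $h^2$ with an extra factor of $\ln T$ [3, 22]. Removing that factor has required a study of the local geometry of the particular model, as in [11].

## 8 Conclusions and open problems

For algebraic models, the assumption that the data are random saves a bounded number of bits. The dimension and the degree bound this number, whatever the horizon and the alphabet. The same two quantities bound the likelihood ratio and the error of maximum likelihood.

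Several questions remain.

- We do not know whether $\ln2$ in Theorem 1 can be lowered to $1/2$, for all $T$, by a different conversion.
- Theorems 3(a) and 4(a) differ by a term of order $d\ln\ln D$.
- Our conversion needs to know $T$, and we have no efficient way to compute it in general.
- For Gaussian mixtures and similar analytic classes, we have not determined whether the term $\ln\ln T$ can be removed.

## A Proof of Theorem 3

We first make one calculation. Suppose that, for an integer $d\ge1$ and a real number $D\ge1$,

$$H_n\le\bigl(eD(1+n/d)\bigr)^d\qquad\text{for all }n. \tag{13}$$

Put $\ell=\lceil\log_2(2\kappa D)\rceil$, $m=650\kappa\ell d$ and $H=(651e\kappa D\ell)^d$. Then $H\ge H_m$. Both $\kappa D$ and $\ell$ are at most $2^{\ell-1}$, so

$$4H\le(7079\,\kappa D\ell)^d\le2^{(13+2(\ell-1))d}\le2^{13\ell d}.$$

Thus $50\kappa\log_2(4H)\le m$, which is property 2. Since $\ln7079<9$ and $\ell\le\log_2(4\kappa D)$, we also have

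$$\ln(4H)\le\gamma(d,\kappa D). \tag{14}$$

**(a)** Every member of $V_n$ is $b(\theta)^{-n}$ times a polynomial in $\theta$ of degree at most $nD$. Hence

$$H_n\le\binom{nD+d}d\le\bigl(e(1+nD/d)\bigr)^d,$$

which implies (13). Apply Theorem 2 with $\kappa=1$.

**(b)** Chardin [6] proved that the Hilbert function of an irreducible projective variety of dimension $d$ and degree $\Delta$ is at most $\Delta\binom{n+d}d$. Applied to the projective closure, this gives (13) with $D=\Delta^{1/d}$.

**(c)** Inequality (13) holds as in (a). Take $\kappa=4\tau$. If $T<\tau$, then $T\le m$, and (6) gives $\Gamma\le\ln H_T\le\ln H$. For $T\ge\tau$ we verify property 1.

Given two chains, let $s$ be a state at which the Hellinger distance between their transition distributions is largest, and call this distance $h_*$. Then $\rho^2\le Th_*^2$.

Start both chains at a common state. Stop each path one step after its first visit to $s$, or at time $\tau$, whichever comes first. Stopping can only increase the affinity of the two $\tau$-step laws. A prefix $u$ that first reaches $s$ at its last position, at a time at most $\tau-1$, contributes

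$$\sqrt{P(u)P'(u)}\,(1-h_*^2/2)\le\tfrac12\bigl(P(u)+P'(u)\bigr)(1-h_*^2/2).$$

Every remaining path contributes at most the mean of its two probabilities. The prefixes above have total probability at least $1/2$ under each chain. The $\tau$-step affinity is therefore at most $1-h_*^2/4$, for every starting state.

Applying this to successive blocks gives

$$A(P,P')\le(1-h_*^2/4)^{\lfloor T/\tau\rfloor}\le e^{-Th_*^2/8\tau}\le e^{-\rho^2/2\kappa}.$$

Theorem 2 and (14) complete the proof.

**(d)** Let $D=\lceil\log_2(4MT)\rceil$ and $\delta=1/(4T)$. The function $w=\sum_{|\alpha|>D}|a_\alpha|$ has total mass at most $M2^{-D}\le\delta$. The function

$$q_\theta=w+\sum_{|\alpha|\le D}a_\alpha\theta^\alpha$$

satisfies $p_\theta\le q_\theta\le p_\theta+2w$. Put $\tilde p_\theta=q_\theta/(1+2\delta)$ on $\mathcal X$, and give the remaining mass to one new symbol. The resulting class $\tilde{\mathcal P}$ is $(d,D)$-algebraic.

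On $\mathcal X^T$ we have $P_\theta\le e^{1/2}\tilde P_\theta$, and hence also $A(P_\theta,Q)^2\le e^{1/2}A(\tilde P_\theta,Q)^2$. By (4), $\Gamma(\mathcal P,T)\le\Gamma(\tilde{\mathcal P},T)+1$. Now apply (a). ■

## B Proof of Theorem 4

**(a)** Let $\epsilon=1/\ln(D+1)$, $T>d\epsilon$ and $\Theta=\{0,\dots,D\}^d$. The alphabet consists of a blank and the pairs $(i,a)$ with $1\le i\le d$ and $0\le a\le D$. The model $p_\theta$ gives probability $\epsilon/T$ to each pair $(i,\theta_i)$, and the remaining probability to the blank. By Lagrange interpolation, the class is $(d,D)$-algebraic.

The memoryless algorithm that gives every pair probability $\epsilon/(T(D+1))$ has average regret $d\epsilon\ln(D+1)=d$ against every model. So $R_{\rm av}\le d$.

Let $J$ be the number of distinct indices $i$ that occur in the sequence. Its law is the same under all models. Each sequence of blanks and indices has $(D+1)^J$ labelings that are consistent with some model, so $S(\mathcal P)=E\,(D+1)^J$. As $T\to\infty$, the counts of the indices converge to independent Poisson variables of mean $\epsilon$. Therefore

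$$S(\mathcal P)\to\bigl(e^{-\epsilon}+(D+1)(1-e^{-\epsilon})\bigr)^d>\Bigl(\frac{D+1}{1+\ln(D+1)}\Bigr)^d,$$

where we used $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$.

**(b)** The alphabet consists of a blank and, for each $n\in\{4,16,64,\dots\}$, a block of symbols $(n,0),\dots,(n,n)$. Let $s_n=10^{-n}$ and $b_{n,i}(v)=\binom niv^i(1-v)^{n-i}$. For $(u,v)\in[0,1]^2$ put

$$p_{u,v}(n,i)=\frac{s_n^4}{n+1}+u\,s_n\,b_{n,i}(v),$$

and give the remaining mass to the blank. Block $n$ contributes at most $s_n^4+2s_n5^n$ to the sum in Theorem 3(d), and the blank contributes a finite amount. Thus $M<\infty$.

Fix $n$, let $T=\lceil s_n^{-3}/\ln n\rceil$, and let $\mathcal P_n$ be the subclass with $u=s_n^2$. Define a distribution $q$ by replacing every $b_{j,i}(v)$ by $1/(j+1)$. Each block has the same mass under $q$ as under $p_{u,v}$. We bound the relative entropy from $p_{u,v}$ to $q$ block by block.

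- For $j\ge n$, the log-sum inequality bounds the contribution of block $j$ by $us_j\ln(j+1)$. These terms total $O(s_n^3\ln n)$.
- For $j<n$ we have $j\le n/4$. The $\chi^2$ divergence bounds the contribution by $(j+1)u^2s_j^{-2}\le(j+1)s_n^{7/2}$. These terms total $o(s_n^3)$.

Hence $R_{\rm av}(\mathcal P_n,T)=O(1)$.

Block $n$ occurs in the sequence with probability at least $1-e^{-1/\ln n}$. Given that it occurs, its first symbol is $(n,i)$ with probability at least $b_{n,i}(v)/2$. These events are disjoint for different $i$, so

$$S(\mathcal P_n)\ge\frac{1-e^{-1/\ln n}}2\sum_{i=0}^n\max_vb_{n,i}(v).$$

The last sum is the Shtarkov sum for $n$ coin flips, which is asymptotic to $\sqrt{\pi n/2}$ [10, Lemma 1]. It follows that

$$\Gamma(\mathcal P,T)\ge R_{\rm wc}(\mathcal P_n,T)-R_{\rm av}(\mathcal P_n,T)\ge\tfrac12\ln n-\ln\ln n-O(1).$$

Finally, $\ln n=\ln\ln T+O(1)$. ■

## C Proof of Theorem 5

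Let $k=|\mathcal X|$, and identify $p$ with $2\sqrt p\in\mathbb R^k$. This preserves semialgebraic sets and turns the Fisher metric into the Euclidean metric. We use three known facts.

1. A semialgebraic set is a finite disjoint union of smooth submanifolds, each semialgebraically diffeomorphic to an open cube [4].
2. A bounded semialgebraic set $Z\subset\mathbb R^k$ of dimension at most $d$ has finite $d$-dimensional volume. As $\delta\to0$, it can be covered by $(C_k{\rm Vol}(Z)+o(1))\delta^{-d}$ balls of radius $\delta$ [25].
3. The expansions (12) hold for the image of a closed $d$-dimensional cube under a smooth embedding of a neighborhood of that cube into the strictly positive distributions on a finite alphabet [7, 16, 19].

Split $\mathcal P$ according to the support of $p$, and apply fact 1 to each part. Given $\epsilon>0$, choose in each $d$-dimensional piece the image $K_i$ of a closed cube, so large that $Z=\mathcal P\setminus\bigcup_iK_i$ has volume less than $\epsilon$. Fact 3 applies to each $K_i$, with its support as the alphabet.

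*Upper bounds.* The set $Z$ is $(k-1,1)$-algebraic, so (7) applies with $H$ and $r$ depending only on $k$. By fact 2, for large $T$,

$$e^{R_{\rm av}(Z,T)}\le S(Z)\le C'_k\,\epsilon\,T^{d/2}.$$

By mixing algorithms, both $e^{R_{\rm av}}$ and $e^{R_{\rm wc}}$ are subadditive over unions of classes. Sum over $Z$ and the $K_i$, and let $T\to\infty$ and then $\epsilon\to0$. This gives the upper bounds in (12).

*Lower bounds.* The $K_i$ are disjoint and compact. For large $T$, choosing the one nearest to the empirical distribution identifies the correct $i$ with error probability at most $e^{-cT}$, uniformly over their union, for some $c>0$. This rule depends only on the symbol counts, and there are at most $(T+1)^k$ count vectors. Hence

$$S(\mathcal P)\ge\sum_i\bigl(S(K_i)-(T+1)^ke^{-cT}\bigr).$$

For the average regret we use the redundancy–capacity theorem: $R_{\rm av}$ is the supremum, over priors, of the mutual information between the model and the sequence. Mix optimal priors for the $K_i$ with weights $w_i\propto e^{R_{\rm av}(K_i,T)}$. By the chain rule and Fano's inequality,

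$$R_{\rm av}(\mathcal P,T)\ge\sum_iw_i\bigl(R_{\rm av}(K_i,T)-\ln w_i\bigr)-o(1)=\ln\sum_ie^{R_{\rm av}(K_i,T)}-o(1).$$

The volumes of the $K_i$ sum to at least ${\rm Vol}-\epsilon$. Applying fact 3 and letting $\epsilon\to0$ gives the lower bounds in (12). ■
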